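# A Short Convergence Proof for Stochastic Gradient Methods in Non-Smooth Non-Convex Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Metel and Takeda (2019a) bounded the expected stationarity error of two stochastic gradient algorithms for a smooth non-convex loss plus a Lipschitz non-convex regularizer. We derive both of their theorems from one inequality between two numbers: the mean square of the exact search directions and the mean square of their stochastic estimates. The proof needs no Moreau envelope, difference of convex decomposition, virtual iterate, or weights that vary along an epoch. The algorithms, assumptions and parameter ranges are unchanged. We recover the mini-batch bound exactly, and the finite-sum bound with a smaller constant.

## 1. Introduction

The subject of this paper is the problem

$$\min_{w\in\mathbb R^d}\ h(w):=f(w)+g(w),\tag{1}$$

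with a smooth loss $f$ and a Lipschitz regularizer $g$, neither of which need be convex. The regularizer is accessed through its proximal operator. The loss is an expectation or a finite sum,

$$f(w)=\mathbb E_{\xi\sim P}[F(w,\xi)]\qquad\text{or}\qquad f(w)=\frac1n\sum_{j=1}^nf_j(w).\tag{2}$$

A typical instance is sparse learning with a robust loss and the SCAD, MCP or log-sum penalty.

For $g=0$, the standard non-asymptotic analysis of stochastic gradient descent is due to Ghadimi and Lan (2013). Non-convex analyses of the variance reduced estimator of Johnson and Zhang (2013) are more involved. Reddi et al. (2016) use a Lyapunov function with recursively defined coefficients. Li and Li (2018), who allow a convex $g$, and Ge et al. (2019) use weights that change with the inner iteration.

For non-convex $g$, non-asymptotic bounds were obtained by Xu et al. (2018). Metel and Takeda (2019a) then introduced a mini-batch algorithm, MBSGA, and a variance reduced algorithm, VRSGA. Their main results are the convergence bounds for these algorithms, Theorems 5 and 8 of their paper. Their proof writes the Moreau envelope of $g$ as a difference of convex (DC) functions, following Liu et al. (2017), and linearizes it to obtain smooth majorants. It then adapts Ghadimi and Lan for MBSGA, and Li and Li for VRSGA. Their extension to constrained problems (2019b) uses the same majorants and the same variance reduction argument. Xu et al. (2019) reach better complexities, but for proximal gradient methods, whose iterates are different. We know of no other proof of the two theorems.

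This paper simplifies the analysis in two ways, summarized in Table 1.

- We treat both algorithms as alternating schemes on one explicit function of two variables. They minimize exactly in one variable and take a stochastic gradient step in the other. The function is already smooth in the variable that takes the gradient step, so no envelope or majorant has to be constructed.
- Both updates are linear in the gradient estimate, so the noise enters only through its second moment, averaged over the run. One lemma therefore serves both algorithms, and variance reduction costs one application of the Cauchy–Schwarz inequality. The apparatus of Li and Li, designed for estimates that pass through a proximal operator, is not needed.

*Table 1. Ingredients of the original proof and of the present one.*

| Task | Metel and Takeda (2019a) | This paper |
|---|---|---|
| Handling $g$ | Envelope, DC decomposition, subgradient inequality, a sequence of majorants | The function (7) |
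| Returning to $h$ | Two properties, using a sum rule and a minimizer of the smoothed objective | Property 1, which uses neither |
| Descent | A separate argument for each algorithm | Lemma 2 for both |
| Variance reduction | A virtual iterate, two uses of a three-point lemma, two weighted Young inequalities, comparison of iteration-dependent coefficients | Cauchy–Schwarz (Lemma 5) |

**Remark:** The individual tools are known. The contribution is the shorter route through them.

- The splitting (7) is classical; see, for example, Zheng and Aravkin (2018). Freezing the minimizing variable is the usual way to get descent for upper-$C^2$ functions. For this class see Rockafellar and Wets (2009, Chapter 10) and Atenas et al. (2026).
- Property 1 merges the estimates in Properties 3 and 4 of Metel and Takeda (2019a).
- Telescoping with a random output comes from Ghadimi and Lan (2013). Conditions on the second moment of the estimate are used by Bottou et al. (2018).
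- The distance to the snapshot is bounded by the squared steps of an epoch in Driggs et al. (2020, Definition 3), whose non-convex analysis still uses a virtual iterate.

None of these results is assumed below.

## 2. Preliminaries

All norms are Euclidean. Throughout, $g$ is $l$-Lipschitz, $h^*:=\inf h$ is finite, and $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Integrating the gradient along a segment shows that any $L$-smooth function satisfies

$$f(w+s)\le f(w)+\langle\nabla f(w),s\rangle+\frac L2\|s\|^2.\tag{3}$$

For $\lambda>0$, let $\operatorname{prox}_{\lambda g}(w)$ be the set of minimizers of $x\mapsto g(x)+\frac1{2\lambda}\|w-x\|^2$. It is nonempty because this function is continuous and coercive. Ties may be broken by any measurable rule that depends only on the past. As in the original analysis, the proximal point output at an iterate is the one that the iteration selects there.

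We write $\partial h$ for the limiting subdifferential and need one fact about it. If $\varphi$ is differentiable, then

$$x\text{ minimizes }h-\varphi\quad\Longrightarrow\quad\nabla\varphi(x)\in\partial h(x).\tag{4}$$

Indeed, $h(y)-h(x)\ge\langle\nabla\varphi(x),y-x\rangle+o(\|y-x\|)$, so $\nabla\varphi(x)$ is by definition a regular subgradient, and hence a limiting one.

If $c$ is a fixed vector and $X_1,\dots,X_b$ are i.i.d. and square integrable, then additivity of variance shows that $V=c+\frac1b\sum_jX_j$ satisfies

$$\mathbb E\|V\|^2\le\|\mathbb EV\|^2+\frac1b\,\mathbb E\|X_1\|^2.\tag{5}$$

A random point $\bar w$ is called $\epsilon$-stationary if

$$\mathbb E\operatorname{dist}(0,\partial h(\bar w))\le\epsilon.\tag{6}$$

The cost of finding one is counted in proximal operations and gradient calls, where a gradient call is one evaluation of $\nabla F(\cdot,\xi)$ or of some $\nabla f_j$.

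## 3. An auxiliary function of $h(w)$

Give the loss and the regularizer separate arguments:

$$H(w,x):=f(w)+g(x)+\frac1{2\lambda}\|w-x\|^2.\tag{7}$$

The minimizers of $H(w,\cdot)$ are the points of $\operatorname{prox}_{\lambda g}(w)$. For each $x$, the function $H(\cdot,x)$ is $K$-smooth, where

$$\nabla_wH(w,x)=\nabla f(w)+\frac{w-x}{\lambda},\qquad K:=L+\frac1\lambda .$$

**Property 1.** *If $x\in\operatorname{prox}_{\lambda g}(w)$, then $\|w-x\|\le2l\lambda$, and*

$$h^*-\frac{l^2\lambda}2\le H(w,x)\le h(w),\qquad \operatorname{dist}(0,\partial h(x))\le\|\nabla_wH(w,x)\|+2lL\lambda .$$

*Proof.* Put $r=\|w-x\|$. Minimality of $x$ and the Lipschitz property of $g$ give

$$h(w)=H(w,w)\ \ge\ H(w,x)\ \ge\ h(w)-lr+\frac{r^2}{2\lambda}\ \ge\ h(w)-\frac{l^2\lambda}2 .$$

This proves the bounds on $H$. It also shows $r^2/(2\lambda)\le lr$, so $r\le2l\lambda$. By (4) with $\varphi(y)=f(y)-\frac1{2\lambda}\|w-y\|^2$, the vector $\nabla f(x)+(w-x)/\lambda$ lies in $\partial h(x)$. Its distance from $\nabla_wH(w,x)$ is at most $Lr$. ∎

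Both algorithms start from a fixed $w^1$ and, for $k=1,\dots,N$, take steps of the form

$$x^k\in\operatorname{prox}_{\lambda g}(w^k),\qquad w^{k+1}=w^k-\gamma V^k,\qquad \mathbb E_kV^k=G^k:=\nabla_wH(w^k,x^k).\tag{8}$$

Here $\gamma>0$, and $\mathbb E_k$ conditions on everything that precedes the samples of step $k$. The output is $x^R$, with $R$ uniform on $\{1,\dots,N\}$ and independent of the run. Define

$$A:=\frac1N\sum_{k=1}^N\mathbb E\|G^k\|^2,\qquad B:=\frac1N\sum_{k=1}^N\mathbb E\|V^k\|^2,\qquad D:=h(w^1)-h^*+\frac{l^2\lambda}2 .$$

**Lemma 2.** *Any iteration of the form (8) with $A,B<\infty$ satisfies*

$$A\le\frac D{\gamma N}+\frac{\gamma K}2B\tag{9}$$

*and*

$$\mathbb E\operatorname{dist}(0,\partial h(x^R))\le\sqrt A+2lL\lambda.\tag{10}$$

*Proof.* Pick any $x^{N+1}\in\operatorname{prox}_{\lambda g}(w^{N+1})$. Minimality of $x^{k+1}$, followed by (3) for the $K$-smooth function $H(\cdot,x^k)$, gives

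$$H(w^{k+1},x^{k+1})\le H(w^{k+1},x^k)\le H(w^k,x^k)-\gamma\langle G^k,V^k\rangle+\frac{\gamma^2K}2\|V^k\|^2 .$$

By Property 1, $H$ falls by at most $D$ over the whole run, so

$$\gamma\sum_{k=1}^N\langle G^k,V^k\rangle\le D+\frac{\gamma^2K}2\sum_{k=1}^N\|V^k\|^2 .$$

Since $\mathbb E\langle G^k,V^k\rangle=\mathbb E\|G^k\|^2$, taking expectations yields (9). Inequality (10) follows from Property 1 and $\mathbb E\|G^R\|\le(\mathbb E\|G^R\|^2)^{1/2}=\sqrt A$. ∎

Finiteness of $A$ and $B$ is automatic for both algorithms. Property 1 gives $\|G^k\|\le\|\nabla f(w^k)\|+2l$, which grows at most linearly in $w^k$. Either of the bounds (11) and (12) below then shows, by induction on $k$, that $w^k$, $G^k$ and $V^k$ are square integrable.

It remains only to bound $B$ in terms of $A$ for each algorithm.

## 4. Mini-batch stochastic gradient algorithm

Here the sampled gradients satisfy $\mathbb E\nabla F(w,\xi)=\nabla f(w)$ and $\mathbb E\|\nabla F(w,\xi)-\nabla f(w)\|^2\le\sigma^2$ for every $w$.

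> **Algorithm 1: MBSGA** (Metel and Takeda, 2019a)
>
> **Input:** $w^1\in\mathbb R^d$, $N\in\mathbb Z_{>0}$, $\alpha,\theta\in\mathbb R$.
>
> Set $M=\lceil N^\alpha\rceil$, $\lambda=N^{-\theta}$ and $\gamma=\min\{1/K,\ 1/(\sigma\sqrt N)\}$.
>
> For $k=1,\dots,N$, take step (8) with fresh i.i.d. samples $\xi^k_1,\dots,\xi^k_M\sim P$ and
> $$V^k=\frac1M\sum_{j=1}^M\nabla F(w^k,\xi_j^k)+\frac{w^k-x^k}\lambda .$$
>
> **Output:** $x^R$.

The original formulation draws $R$ first and stops at step $R$, which produces the same output.

### 4.1. Convergence analysis

The next statement is Theorem 5 of Metel and Takeda (2019a).

**Theorem 3.** *Let $\Delta=2(h(w^1)-h^*)$. For every input to MBSGA,*

$$\mathbb E\operatorname{dist}(0,\partial h(x^R))\le\sqrt{\frac{(\Delta+l^2N^{-\theta})(L+N^\theta)}N}+\sqrt{\frac\sigma{\sqrt N}\left(\Delta+\frac{l^2}{N^\theta}+\frac{L+N^\theta}{\lceil N^\alpha\rceil}\right)}+\frac{2lL}{N^\theta}.$$

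*Proof.* We have $\mathbb E_kV^k=G^k$. Applying (5) with $c=G^k$ and $X_j=\nabla F(w^k,\xi^k_j)-\nabla f(w^k)$ gives

$$\mathbb E_k\|V^k\|^2\le\|G^k\|^2+\frac{\sigma^2}M.\tag{11}$$

Thus $B\le A+\sigma^2/M$. Because $\gamma K\le1$, inequality (9) implies

$$A\le\frac{2D}{\gamma N}+\frac{\gamma K\sigma^2}M\le\frac{2DK}N+\frac\sigma{\sqrt N}\left(2D+\frac KM\right),$$

where the last step uses $1/\gamma\le K+\sigma\sqrt N$ and $\gamma\sigma\le1/\sqrt N$. Now apply (10) and subadditivity of the square root, with $2D=\Delta+l^2N^{-\theta}$ and $K=L+N^\theta$. ∎

**Corollary 4.** *With $\alpha=\theta=\frac14$, MBSGA reaches (6) using $O(\epsilon^{-5})$ gradient calls and $O(\epsilon^{-4})$ proximal operations.*

*Proof.* The bound in Theorem 3 is $O(N^{-1/4})$, so $N=O(\epsilon^{-4})$ steps suffice. Each step uses one proximal operation and $M=O(\epsilon^{-1})$ gradient calls. ∎

## 5. Variance reduced method for finite-sum problems

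Now let $f$ be the finite sum in (2), with every $f_j$ being $L$-smooth.

> **Algorithm 2: VRSGA** (Metel and Takeda, 2019a)
>
> **Input:** $w^1\in\mathbb R^d$, $N\in\mathbb Z_{>0}$, $\alpha,\theta\in\mathbb R$.
>
> Set $m=\lceil n^\alpha\rceil$, $b=m^2$ and $S=\lceil N/m\rceil$, and replace $N$ by $Sm$. Set $\lambda=N^{-\theta}$ and $\gamma=1/(6K)$.
>
> Divide the steps $1,\dots,N$ into $S$ consecutive epochs of length $m$. Let $\tilde w^k$, the snapshot, be the first iterate of the epoch containing $k$. Its gradient $\nabla f(\tilde w^k)$ is computed once per epoch.
>
> For $k=1,\dots,N$, take step (8) with a fresh uniform sample $I\in\{1,\dots,n\}^b$ and
> $$V^k=\frac1b\sum_{j\in I}\big(\nabla f_j(w^k)-\nabla f_j(\tilde w^k)\big)+\nabla f(\tilde w^k)+\frac{w^k-x^k}\lambda .$$
>
> **Output:** $x^R$.

The original formulation uses two counters, and outputs a uniformly chosen step of a uniformly chosen epoch. This is our single index $R$.

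### 5.1. Convergence analysis

The noise in $V^k$ is controlled by the distance travelled since the snapshot, and that distance is controlled by the estimates themselves. This bounds $B$ in terms of $A$ and a small multiple of $B$.

**Lemma 5.** *For VRSGA, $B\le2A$.*

*Proof.* We have $\mathbb E_kV^k=G^k$. Each sampled difference has norm at most $L\|w^k-\tilde w^k\|$, so (5) gives

$$\mathbb E_k\|V^k\|^2\le\|G^k\|^2+\frac{L^2}b\|w^k-\tilde w^k\|^2.\tag{12}$$

The vector $w^k-\tilde w^k$ is a sum of fewer than $m$ steps $-\gamma V^i$ from the epoch of $k$. By Cauchy–Schwarz,

$$\|w^k-\tilde w^k\|^2\le\gamma^2m\sum_{i\,\in\,\text{epoch of }k}\|V^i\|^2 .$$

Insert this in (12), take expectations, and average over $k$. Each $i$ occurs for exactly $m$ values of $k$, so

$$B\le A+\frac{(L\gamma m)^2}b\,B\le A+\frac B2,$$

because $b=m^2$ and $L\gamma\le\frac16$. ∎

The next statement is Theorem 8 of Metel and Takeda (2019a), improved by the factor $5$ in the denominator.

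**Theorem 6.** *Let $\Delta=36(h(w^1)-h^*)$. For every input to VRSGA,*

$$\mathbb E\operatorname{dist}(0,\partial h(x^R))\le\sqrt{\frac{\big(L+(Sm)^\theta\big)\big(\Delta+18l^2(Sm)^{-\theta}\big)}{5\,Sm}}+\frac{2lL}{(Sm)^\theta}.$$

*Proof.* Since $\gamma K=\frac16$, inequality (9) and Lemma 5 give $A\le6KD/N+A/6$. Hence $A\le36KD/(5N)$. Apply (10), with $N=Sm$ and $36D=\Delta+18l^2\lambda$. ∎

**Corollary 7.** *With $\alpha=\theta=\frac13$, VRSGA reaches (6) using $O(n^{2/3}\epsilon^{-3})$ gradient calls and $O(\epsilon^{-3})$ proximal operations, up to rounding to a whole number of epochs.*

*Proof.* The bound in Theorem 6 is $O(N^{-1/3})$, so $O(\epsilon^{-3})$ steps suffice. A step uses one proximal operation and, on average, $n/m+2m^2=O(n^{2/3})$ gradient calls. ∎

The rounding, which is implicit in the original count, adds at most one epoch. That is $O(n)$ gradient calls and $m$ proximal operations, and it is absorbed once $\epsilon\le n^{-1/9}$.

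**Remark:** Lemma 5 needs only $b\ge2(L\gamma m)^2$, and $\gamma\le\lambda/6$, so the batch size $m^2$ is larger than necessary. For $\epsilon\le1$, take $\lambda=\epsilon$, $m=\lceil(n/\epsilon^2)^{1/3}\rceil$ and $b=1+\lfloor2(L\gamma m)^2\rfloor$. The bound $A\le36KD/(5N)$ still holds, so $O(\epsilon^{-3})$ steps again suffice. The average step now uses $n/m+2b=O(1+(n\epsilon)^{2/3})$ gradient calls. Including the rounding, the total is $O(n+n^{2/3}\epsilon^{-7/3}+\epsilon^{-3})$.

## 6. Conclusion and future research

Both convergence theorems of Metel and Takeda follow from inequality (9), combined with $B\le A+\sigma^2/M$ for mini-batches and with $B\le2A$ for variance reduction. Any other unbiased estimator can be analyzed by supplying its own bound on $B$. The argument relies on the update being linear in $V^k$, so it does not directly cover the constrained algorithms of Metel and Takeda (2019b). An equally short proof for those algorithms would be of interest.
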